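# Holding the Line: The Price of Permanent Collective Action Under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

People who supply training data can steer a model by acting together. Existing guarantees for such collective action under differential privacy judge success at the last training step. A collective that knows this deadline may exploit it to win an outcome that it cannot sustain. We ask how much larger the collective must be to make its win permanent.

We answer this for convex learning in the small-step limit of private gradient descent. Suppose that $k$ members follow any adaptive strategy while the firm spends a Gaussian privacy budget $\mu$. Then $k(\sqrt{\ln(k\mu)}+O(1))$ members, all submitting one fixed loss, can maintain the entire resulting distribution of models forever, up to any fixed error in total variation. The bound does not depend on the dimension, the conditioning, or the measure of success. It is optimal, including its leading constant. Without convexity, no bound in terms of $k\mu$ exists.

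## 1 Introduction

Platforms learn from their users, and this gives users a way to influence the decisions made about them. Hardt et al. [15] formalized this influence as *Algorithmic Collective Action* (ACA). Their central quantity is the critical mass, the smallest collective that achieves a given level of success. Solanki, Bhange, Aïvodji and Creager [23] brought the framework to Differentially Private Stochastic Gradient Descent (DP-SGD). They bound the success of a collective that watches the training run and adapts its data at every step.

Both works score gradient-based learning at a deadline. Yet their strategies require the collective to cancel everyone else's gradient at the target, which is what it takes to *stay* there. These are different tasks. Consider couriers who want to change a dispatch model that is trained continually. They might time a campaign so that the model treats them well on the day of a release. They might instead want it to treat them well from then on.

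How many more members does the second goal require? We find that, in the worst case over convex problems, the answer is governed by one number: the group-privacy parameter $k\mu$ of the collective. This is unexpected, because the usual group-privacy guarantee becomes nearly vacuous when $k\mu$ is large.

The paper makes three contributions:

- We show that every distribution of models that a collective can reach is close to the equilibrium of one fixed loss, submitted by a collective about $\sqrt{\ln(k\mu)}$ times larger (Theorem 3.3).
- We show that this factor is optimal up to an additive constant, even if the larger collective is fully adaptive (Theorem 3.5).
- We show that convexity cannot be dropped, and we transfer the upper bound to the discrete algorithm with small steps (Propositions 3.6 and 3.7).

## 2 Background

This section recalls the collective action framework and the privacy accounting that we use.

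### 2.1 Collective Action

The firm holds $n$ ordinary records, and the collective adds $k$ records. Its share of the data is $\alpha=k/(n+k)$. Let $g_0(\theta)$ be the average gradient of the ordinary records.

**Definition 2.1** (Gradient redirection [15]). A collective redirects the gradient at $\theta$ toward a target $\theta^*$ if, for a suitable $\xi>0$, its own average gradient equals
$$-\tfrac{1-\alpha}{\alpha}\,g_0(\theta)+\xi(\theta-\theta^*).$$

*Known Guarantees.* Assume that redirection is feasible along the segment from $\theta_0$ to $\theta^*$. Theorem 10 of [15] then gives geometric convergence to $\theta^*$. The main bound of [23] uses clipped gradients and adds a penalty for the privacy noise. Both are sufficient conditions for one particular strategy.

*Definition of Success.* We allow any measurable score $U:\mathbb R^d\to[0,1]$ and write $S_t=\mathbb E\,U(\theta_t)$. The score may indicate that $\theta_t$ is near $\theta^*$. It may also be the rate at which a planted signal receives the desired label, as in the experiments of [23].

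### 2.2 Privacy-preserving Training

Full-batch DP-SGD [1], with clipping threshold $C$ and noise multiplier $\sigma$, performs the update
$$\theta\leftarrow\theta-\frac{\eta}{n}\Big(\sum_z \operatorname{clip}(\nabla\ell(\theta;z),C)+\mathcal N(0,\sigma^2C^2I_d)\Big). \tag{1}$$
The sum runs over all records, and the normalizer $n$ is treated as a public constant.

A run of $M$ steps satisfies $\mu$-Gaussian differential privacy with $\mu=\sqrt M/\sigma$. For groups of $k$ records, the parameter is [11]
$$\gamma=k\mu .$$
Under the standard conversion $\varepsilon=\mu^2/2+\mu\sqrt{2\ln(1/\delta)}$, we have $\gamma\le k\varepsilon/\sqrt{2\ln(1/\delta)}$.

## 3 Permanent Collective Action under Differential Privacy

This section states the model and the results. The proofs are in Appendix A.

### 3.1 Problem Setup

Define the collective's force, the temperature, and the length of the campaign by
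$$\rho=\frac{kC}{n},\qquad \tau=\frac{\eta\sigma^2C^2}{2n^2},\qquad T=\eta M .$$
Then $\gamma=\rho\sqrt{T/(2\tau)}$.

**Assumption 3.1.** The average clipped gradient of the ordinary records is $\nabla f$, where $f:\mathbb R^d\to\mathbb R$ is convex, $\nabla f$ is Lipschitz, and $e^{-f/\tau}$ is integrable.

Clipping gives $\|\nabla f\|\le C$. A convex $f$ exists whenever the individual losses are convex and $C$-Lipschitz. It also exists for convex generalized linear models at every clipping threshold [24].

We study the limit of (1) as $\eta\to0$ with $T$ and $\mu$ fixed:
$$d\theta_t=\big(-\nabla f(\theta_t)+u_t\big)\,dt+\sqrt{2\tau}\,dB_t,\qquad \theta_0\sim\pi\propto e^{-f/\tau}. \tag{2}$$
The initial law says that training has reached equilibrium before the campaign begins. Thus $\mu$ is the budget spent during the campaign.

A *strategy of size $k$* is any non-anticipating, possibly randomized process with $\|u_t\|\le\rho$. As in the best-case models of [15, 23], the collective knows the problem and observes the run. We let it supply any gradients that survive clipping.

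**Definition 3.2** (Two critical masses). The *reaching mass* $k_{\rm reach}(S^*)$ is the least size of a strategy with $S_T\ge S^*$. The *holding mass* $k_{\rm hold}(S^*)$ is the least size of a strategy with $S_t\ge S^*$ for all $t\ge T$.

The simplest strategies use one *fixed loss* $h$, so that $u_t=-\nabla h(\theta_t)$. If $h$ is $L\rho$-Lipschitz, then $k'=\lceil Lk\rceil$ members can implement this by each submitting the loss $(n/k')h$, whose gradient is never clipped. They need not observe the run or know the time. The resulting equilibrium is
$$\pi_h\propto e^{-(f+h)/\tau}.$$

### 3.2 Theoretical Results

**Theorem 3.3.** *Let Assumption 3.1 hold, and let $\gamma\ge1$ and $0<\beta\le\frac12$. Put*
$$L=\sqrt{\ln\gamma}+c_\beta,\qquad c_\beta=\frac{8}{\beta}\sqrt{\ln\frac{131}{\beta}} .$$
*For every strategy of size $k$, there is a smooth $L\rho$-Lipschitz function $h$ such that $\pi_h$ is a probability distribution and*
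$$\mathrm{TV}\big(\mathrm{Law}(\theta_T),\pi_h\big)\le\beta/2 .$$

A collective of size $\lceil Lk\rceil$ can imitate the given strategy until time $T$ and then switch to $h$. Total variation distance to an invariant law never increases. Hence $\mathrm{Law}(\theta_t)$ stays within $\beta$ of $\mathrm{Law}(\theta_T)$ for all $t\ge T$, and we obtain the following.

**Corollary 3.4.** *For any score and any level $S^*$, let $k=k_{\rm reach}(S^*)$. If $k\mu\ge1$, then*
$$k_{\rm hold}(S^*-\beta)\le\Big\lceil k\big(\sqrt{\ln(k\mu)}+c_\beta\big)\Big\rceil .$$

The leading term cannot be improved, even when the goal is simply to be near a target model.

**Theorem 3.5.** *Let $\gamma$ be sufficiently large and let $n\ge k\sqrt{\ln\gamma}$. There are an objective satisfying Assumption 3.1, in dimension $O(\ln^2\gamma)$, and a Euclidean ball $A$ with the following properties.*

1. *Some strategy of size $k$ achieves $\Pr\{\theta_T\in A\}\ge1-O(1/\ln\gamma)$.*
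2. *Every strategy of size at most $k(\sqrt{\ln\gamma}-1)$ satisfies*
$$\frac1T\int_T^{2T}\Pr\{\theta_t\in A\}\,dt=O(1/\ln\gamma).$$

*The implied constants are absolute.*

So, for each fixed $\beta$, the worst-case price of permanence is $\sqrt{\ln(k\mu)}+O(1)$.

In this example, $\|\nabla f\|=(\sqrt{\ln\gamma}-o(1))\rho$ throughout $A$. Gradient redirection therefore demands about $\sqrt{\ln\gamma}$ times more members than are needed to succeed at the deadline.

**Proposition 3.6** (Convexity is needed). *There is an absolute constant $\gamma_0$ with the following property. Let $\gamma\ge\gamma_0$ and $L\ge1$, and let $n/k$ be sufficiently large. Then there are a one-dimensional objective, satisfying Assumption 3.1 except for convexity, and an interval $A$ such that:*

1. *some strategy of size $k$ achieves $\Pr\{\theta_T\in A\}\ge\frac12$;*
2. *every strategy of size at most $Lk$ has $\liminf_{t\to\infty}\Pr\{\theta_t\in A\}\le\frac1{20}$.*

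**Proposition 3.7** (Small steps). *Fix $f,\rho,\tau,T,\beta$ as in Theorem 3.3, and fix $T'>T$. Run (1) from $\pi$ with $\eta=T/M$ and with $\sigma$ determined by $\tau$, so that $\mu$ does not depend on $M$. For every strategy of size $k$ there is an $L\rho$-Lipschitz loss $h$ with the following property. If the enlarged collective switches to $h$ at step $M$, then every iterate from step $M$ to step $T'/\eta$ is within $\beta+O(\sqrt\eta)$ of iterate $M$ in total variation. The implied constant depends on the fixed quantities but not on the strategy.*

*Idea of the Proof.* The obvious way to freeze a law $q$ is to use the force $\tau\nabla\ln(q/\pi)$. An energy estimate bounds this force in mean square. Clipping, however, requires a bound at every point, and truncating the force on a rare set can change the equilibrium drastically.

We therefore apply the energy estimate to the run *conditioned on a rare outcome*. This yields Gaussian tails for a pointwise measure of entropy loss. A Harnack inequality then compares the density at a typical point with the density at every other point. For distant points, the comparison uses a campaign that stops earlier, by an amount proportional to the distance. Together, these comparisons produce a Lipschitz log-density.

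*Impact of the Collective's Size $k$.* At a fixed budget, the worst-case holding mass grows like $k\sqrt{\ln k}$. Timing is worth more to large collectives, but only slightly more.

*Impact of the Noise Multiplier $\sigma$.* During the last $(\sigma/k)^2$ steps, the noise masks what the collective does. A campaign can therefore use only the time scales between $(\sigma/k)^2$ steps and $M$ steps, whose ratio is $\gamma^2$. The gains from different scales add in squares, which explains the factor $\sqrt{\ln\gamma}$. By Theorem 3.5, no bounded factor survives as the noise vanishes.

*Impact of the Clipping Threshold $C$.* The threshold scales the collective's force and the noise equally. It affects both critical masses, but it cancels from the bound on their ratio.

## 4 Discussion

### 4.1 Privacy Limits the Value of Sophistication

Solanki et al. [23] observe that privacy can raise the critical mass. Our results concern a different comparison, between two collectives facing the same private learner. Privacy limits how much a collective can gain from watching the run and knowing its schedule.

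In the long run, the larger collective does not even need the initial campaign. If it submits $h$ from the outset, the diffusion converges to $\pi_h$ in total variation [21, Theorem 2.1]. We claim no rate for this convergence.

### 4.2 Limitations

The sharp results concern full-batch training in the diffusion limit, started at equilibrium. The step size needed in Proposition 3.7 depends on the dimension.

The loss $h$ depends on the problem and on the strategy being replaced. It may be non-convex, and we do not show that it is efficiently computable or expressible through a given set of features and labels.

Finally, $c_\beta$ is large and has not been optimized. The results determine a growth rate and its leading constant, and should not be read as numerical advice for small collectives.

## 5 Related Works

### 5.1 Collective Action

The closest works are [15] and [23]. Hardt et al. analyze fixed data against a convex risk minimizer and adaptive data against gradient descent. Solanki et al. extend the second analysis to DP-SGD. Neither bounds the power of all adaptive strategies in terms of fixed ones.

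### 5.2 Data Poisoning

Lu et al. [17] characterize the parameters that a fixed poisoned dataset can make stationary. Online attacks and certificates against them are studied in [8, 26], and Pang et al. [20] construct attacks that build toward a trigger step.

Farhadkhani et al. [12] reduce convergent gradient attacks to data poisoning in personalized federated learning. Our strategies need not converge, and Theorem 3.5 shows that replacing them then has a cost.

Ma et al. [18] use group privacy to limit poisoning, with a guarantee that decays exponentially in the number of poisoned records. Theorem 3.3 describes what is reachable after such guarantees have faded.

### 5.3 Private Learning and Gradient Flows

Langevin diffusions are an established model of private training [9]. Wang's Harnack inequality [25] is a dual form of privacy amplification by iteration [13], as explained by Altschuler and Chewi [2].

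Forced convex gradient flows satisfy a mean-square regularity estimate in time, and the uniform analogue fails even for linear flows [5]. Lemma A.1 is a Wasserstein estimate of the kind used in last-iterate analysis, where late iterates serve as comparators and logarithmic factors appear [22, 27]. Geometrically spaced time scales, as in our lower bound, are used for path lengths by Gupta et al. [14].

Deriving concentration by conditioning is Marton's idea [19]. Ambrosio, Bruè and Trevisan [3] use semigroups to approximate Sobolev functions by Lipschitz functions independently of the dimension. Here we must also control the exponential of the approximation on the exceptional set, since mass placed there would change the equilibrium. To our knowledge, the resulting sharp description of reachable laws is new.

## 6 Conclusion

Against a private convex learner, a collective can achieve more at a deadline than it can sustain. The worst-case gap in membership is a factor of $\sqrt{\ln(k\mu)}+O(1)$, and one fixed loss suffices to close it for all measures of success at once. Two questions remain open: whether the dimension-free bound holds at a constant step size, and what the optimal dependence on $\beta$ is.

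## A Proofs

### A.1 Normalization and Standard Facts

Set $X_t=(\rho/\tau)\,\theta_{\tau t/\rho^2}$ and replace $f$ by $x\mapsto f(\tau x/\rho)/\tau$. Then (2) becomes
$$dX_t=(-\nabla f(X_t)+u_t)\,dt+\sqrt2\,dB_t,\qquad \|u_t\|\le1,\qquad X_0\sim\pi\propto e^{-f},$$
with deadline $T=2\gamma^2$. A collective $L$ times larger has force $L$. We use these units throughout the appendix.

Replacing $u_t$ by its conditional expectation given the past of $X$ preserves both its bound and the law of $X$. We may therefore regard $u$ as a function of the path.

Write $H(q)=\mathrm{KL}(q\|\pi)$. Let $\mathsf P_s$ be the semigroup generated by $\Delta-\nabla f\cdot\nabla$, which is reversible with respect to $\pi$. We use the following published facts.

**(F1) Girsanov's theorem.** Adding a drift of norm at most $1$ for a time at most $s$ gives an equivalent path law. Its relative entropy is at most $s/4$, and its likelihood ratio has second moment at most $e^{s/2}$.

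**(F2) Finite-entropy Girsanov theorem** [16]. Let $\mathbb P$ be the path law under a strategy, and suppose $\mathrm{KL}(\mathbb Q\|\mathbb P)<\infty$. Under $\mathbb Q$, the process has an additional adapted drift $w$ and an initial law $q_0$ satisfying
$$H(q_0)+\tfrac14\,\mathbb E_{\mathbb Q}\int_0^T\|w_t\|^2dt\le\mathrm{KL}(\mathbb Q\|\mathbb P).$$

**(F3) Wasserstein calculus** [7, §7.4], [4, §§8.3–8.4, 9.4, 10.1, 10.4]. Let $(q_t)$ be a weakly continuous curve of probability measures with bounded second moments that solves
$$\partial_tq_t=\Delta q_t-\operatorname{div}\big((b_t-\nabla f)q_t\big).$$
Write $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$ for the norm and inner product of $L^2(q_t)$. Assume $H(q_0)<\infty$ and $\int_0^T\|b_t\|_t^2dt<\infty$.

Then $v_t=\nabla\ln(dq_t/d\pi)$ satisfies $\int_0^T\|v_t\|_t^2dt<\infty$, and the curve has $W_2$-speed at most $\|b_t-v_t\|_t$. The functions $H(q_t)$ and $W_2^2(q_t,q_T)$ are absolutely continuous.

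Let $r_t$ be the identity minus the optimal transport map from $q_t$ to $q_T$, so that $\|r_t\|_t=W_2(q_t,q_T)$. For almost every $t$,
$$\frac{d}{dt}H(q_t)=\langle v_t,b_t-v_t\rangle_t,\qquad \frac d{dt}W_2^2(q_t,q_T)=2\langle r_t,b_t-v_t\rangle_t .$$
Since $f$ is convex, we also have
$$H(q_t)-H(q_T)\le\langle v_t,r_t\rangle_t .$$

**(F4) Wang's Harnack inequality** [25], [6, §5.6]. For convex $f$, measurable $g\ge0$, $p>1$, and all $x,y$,
$$(\mathsf P_sg(x))^p\le \mathsf P_s(g^p)(y)\,\exp\Big(\frac{p\,\|x-y\|^2}{4(p-1)s}\Big).$$

### A.2 Tail Bound on the Local Entropy Loss

We first bound the mean-square force needed to freeze the law near the deadline.

**Lemma A.1.** *In the setting of (F3), for $0<s<T$,*
$$\int_{T-s}^T\|v_t\|_t^2\,dt\le\frac{2s}{T}H(q_0)+\int_0^{T-s}\frac{s\,\|b_t\|_t^2}{2(T-t)}\,dt+\int_{T-s}^T\|b_t\|_t^2\,dt .$$

*Proof.* For $t<T$, put $p_t=r_t/(T-t)$ and
$$\Phi(t)=\frac{2\,(H(q_t)-H(q_T))}{T-t}-\frac{W_2^2(q_t,q_T)}{(T-t)^2}.$$
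Differentiate and apply the three relations in (F3). Omitting time subscripts,
$$
\begin{aligned}
\Phi'(t)&\le\frac{2}{T-t}\Big(\langle v,p\rangle+\langle v,b-v\rangle-\|p\|^2-\langle p,b-v\rangle\Big)\\
&=\frac2{T-t}\big\langle v-p,\;b-(v-p)\big\rangle\le\frac{\|b\|^2}{2(T-t)} .
\end{aligned}
$$
Since $H\ge0$, we have $\Phi(0)\le2H(q_0)/T$.

By the speed bound and Cauchy–Schwarz, $W_2^2(q_{T-s},q_T)\le s\int_{T-s}^T\|v-b\|^2dt$. Hence
$$s\,\Phi(T-s)\ge\int_{T-s}^T\big(2\langle v,v-b\rangle-\|v-b\|^2\big)dt=\int_{T-s}^T\big(\|v\|^2-\|b\|^2\big)dt .$$
Integrating the bound on $\Phi'$ over $[0,T-s]$ completes the proof. ∎

*Campaigns That Stop Early.* Fix a strategy. Let $\mathbb P^s$ be the path law when the collective follows it until time $T-s$ and then sets $u=0$. Let $\nu_s$ be the law of $X_T$ under $\mathbb P^s$. The law that we wish to approximate is $\nu_0$.

For $0<s<T$, let $\psi_s>0$ be the density of $X_{T-s}$ with respect to $\pi$. For $s\ge T$, the collective never acts and we set $\psi_s=1$. By (F1), $\psi_s\in L^2(\pi)$. By reversibility, $\nu_s$ has density $\phi_s=\mathsf P_s\psi_s$.

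Fact (F1), Pinsker's inequality and data processing give, for $0<s'\le s$,
$$\mathrm{TV}(\nu_0,\nu_s)\le\sqrt{s/8},\qquad\int\frac{\phi_{s'}^2}{\phi_s}\,d\pi\le e^{s/2}. \tag{3}$$

Call $x$ *regular for $s$* if $\mathsf P_s(\psi_s^2)(x)<\infty$. Almost every $x$ is regular. At such points, define the *local entropy loss*
$$\mathcal E_s(x)=\frac{\mathsf P_s(\psi_s\ln\psi_s)(x)}{\phi_s(x)}-\ln\phi_s(x)\ \ge0 .$$
It vanishes when $s\ge T$.

**Lemma A.2.** *For $0<s<T$ and $a>0$,*
$$\nu_s\Big\{\sqrt{\mathcal E_s}>\sqrt{\tfrac s2\ln\tfrac Ts}+3a\Big\}\le e^{-a^2}.$$

*Proof.* Let $F$ be the displayed set. We may assume $\nu_s(F)=e^{-z}>0$. Let $\mathbb Q=\mathbb P^s(\,\cdot\mid X_T\in F)$, with marginals $q_t$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P^s)=z$.

*Step 1: reduction to an entropy difference.* By reversibility, the law of $X_{T-s}$ given $X_T=x$ is $\psi_s(y)\mathsf P_s(x,dy)/\phi_s(x)$. Therefore
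$$\mathbb E_{\mathbb Q}\,\mathcal E_s(X_T)=\mathbb E_{\mathbb Q}\ln\psi_s(X_{T-s})-\mathbb E_{\mathbb Q}\ln\phi_s(X_T).$$
The first expectation on the right is at most $H(q_{T-s})$, because $\mathrm{KL}(q_{T-s}\|\psi_s\pi)\ge0$. The second equals $H(q_T)-z$, because $q_T=e^z\mathbf 1_F\,\phi_s\pi$. Thus
$$\mathbb E_{\mathbb Q}\,\mathcal E_s(X_T)\le H(q_{T-s})-H(q_T)+z. \tag{4}$$

*Step 2: the conditioned drift.* Take $w$ from (F2) and put $\omega_t^2=\mathbb E_{\mathbb Q}\|w_t\|^2$. Then
$$4H(q_0)+\int_0^T\omega_t^2\,dt\le4z .$$
The marginals solve the equation in (F3) with
$$b_t(x)=\mathbb E_{\mathbb Q}\big[u_t\mathbf 1_{\{t\le T-s\}}+w_t\mid X_t=x\big],\qquad \|b_t\|_t\le\mathbf 1_{\{t\le T-s\}}+\omega_t .$$
Their second moments are bounded. Indeed, $\mathbb Q\le e^z\mathbb P^s$, the law $\pi$ is log-concave, and the drift under $\mathbb P^s$ is bounded.

*Step 3: the energy estimate.* Lemma A.1 and Minkowski's inequality give
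$$\Big(\int_{T-s}^T\|v_t\|_t^2dt\Big)^{1/2}\le\sqrt{\tfrac s2\ln\tfrac Ts}+\Big(2H(q_0)+\int_0^T\omega_t^2dt\Big)^{1/2}\le Y,$$
where $Y=\sqrt{\frac s2\ln\frac Ts}+2\sqrt z$. On the final window, $\int_{T-s}^T\|b_t\|_t^2dt\le4z$. Hence
$$H(q_{T-s})-H(q_T)=\int_{T-s}^T\langle v_t,v_t-b_t\rangle_t\,dt\le Y^2+2Y\sqrt z .$$
Substituting into (4),
$$\mathbb E_{\mathbb Q}\,\mathcal E_s(X_T)\le(Y+\sqrt z)^2=\Big(\sqrt{\tfrac s2\ln\tfrac Ts}+3\sqrt z\Big)^2 .$$
Under $\mathbb Q$, the point $X_T$ lies in $F$. The definition of $F$ therefore forces $z\ge a^2$. ∎

The next lemma turns a bound on $\mathcal E_s$ at one point into a lower bound on $\phi_s$ everywhere.

**Lemma A.3.** *Let $x$ be regular for $s$. For every $y$, with $D=\|x-y\|$,*
$$\ln\phi_s(y)\ge\ln\phi_s(x)-D\sqrt{\mathcal E_s(x)/s}-\frac{D^2}{4s}.$$

*Proof.* Let $p>1$. Jensen's inequality under the probability measure $\psi_s\mathsf P_s(x,\cdot)/\phi_s(x)$ gives
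$$\ln\mathsf P_s(\psi_s^{1/p})(x)\ge\ln\phi_s(x)-\big(1-\tfrac1p\big)\big(\mathcal E_s(x)+\ln\phi_s(x)\big).$$
Apply (F4) to $g=\psi_s^{1/p}$ to obtain
$$\ln\phi_s(y)\ge\ln\phi_s(x)-(p-1)\mathcal E_s(x)-\frac{D^2}{4(p-1)s}-\frac{D^2}{4s}.$$
Optimizing over $p$ proves the claim. ∎

### A.3 Proof of Theorem 3.3

Set
$$s_0=\frac{\beta^2}{2},\qquad j_0=\Big\lceil\ln\frac{48}{\beta}\Big\rceil,\qquad \kappa=\sqrt{j_0/s_0},\qquad \Lambda=\sqrt{\tfrac12\ln\tfrac T{s_0}}=\sqrt{\ln\tfrac{2\gamma}\beta}.$$
Then $s_0<T$, $\kappa\ge6$, and $\Lambda+5\kappa\le L$. Abbreviate $\phi=\phi_{s_0}$ and $\nu=\nu_{s_0}$. By (3),
$$\mathrm{TV}(\nu_0,\nu)\le\beta/4. \tag{5}$$

*Typical Points.* Let $E$ be the set of points $x$ that are regular for $s_0$ and for all integers $j\ge j_0$, and that satisfy the following conditions:

- (a) $\sqrt{\mathcal E_{s_0}(x)/s_0}\le\Lambda+3\kappa$;
- (b) $\sqrt{\mathcal E_j(x)/j}\le\Lambda+6$ for every integer $j\ge j_0$;
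- (c) $\phi(x)\le e^{2j}\phi_j(x)$ for every integer $j\ge j_0$.

By Lemma A.2 with $a=\sqrt{j_0}$, condition (a) fails with $\nu$-probability at most $e^{-j_0}$.

By Lemma A.2 with $a=2\sqrt j$, condition (b) fails at $j$ with $\nu_j$-probability at most $e^{-4j}$. (It cannot fail if $j\ge T$.) By (3) and Cauchy–Schwarz, the $\nu$-probability of this failure is at most $e^{j/4-2j}\le e^{-j}$.

By (3) and Markov's inequality, condition (c) fails at $j$ with $\nu$-probability at most $e^{j/2-2j}\le e^{-j}$.

Since $\sum_{j\ge j_0}e^{-j}\le1.6\,e^{-j_0}$, we conclude that
$$\nu(E^c)\le4.2\,e^{-j_0}. \tag{6}$$

*Comparison with Every Other Point.* We claim that for all $x\in E$ and all $y\in\mathbb R^d$,
$$\phi(x)\,e^{-L\|x-y\|}\le\phi(y)+\sum_{j\ge j_0}e^{-j}\phi_j(y). \tag{7}$$

Put $D=\|x-y\|$. If $D\le\kappa s_0$, then Lemma A.3 and (a) give
$$\phi(y)\ge\phi(x)\,e^{-(\Lambda+3\kappa+\kappa/4)D}\ge\phi(x)\,e^{-LD}.$$

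Otherwise take $j=\max\{j_0,\lceil D\rceil\}$. Then $D\le j\le\kappa D$. For the second inequality, note that $j_0=\kappa^2s_0\le\kappa D$, and that $\lceil D\rceil\le2D$ whenever $\lceil D\rceil>j_0$. Lemma A.3, (b) and (c) now give
$$e^{-j}\phi_j(y)\ge\phi(x)\,e^{-3j-(\Lambda+6)D-D/4}\ge\phi(x)\,e^{-(\Lambda+3\kappa+6.25)D}\ge\phi(x)\,e^{-LD}.$$
This proves (7).

*Construction of the Fixed Loss.* Define
$$g(y)=\sup_{x\in E}\phi(x)\,e^{-L\|x-y\|}.$$
By the definition and (7),
$$\phi\,\mathbf 1_E\le g\le\phi+\sum_{j\ge j_0}e^{-j}\phi_j .$$
The right side is $\pi$-integrable, so $g$ is finite somewhere. As a supremum of $L$-Lipschitz functions, $\ln g$ is then finite and $L$-Lipschitz everywhere.

Every $\phi_j$ integrates to $1$. Together with (6), this gives
$$\int|g-\phi|\,d\pi\le\nu(E^c)+\sum_{j\ge j_0}e^{-j}\le6e^{-j_0}\le\beta/8 .$$
Normalizing $g$ at most doubles this $L^1$ error. So the probability measure proportional to $g\pi$ is within $\beta/8$ of $\nu$ in total variation.

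Finally, let $h$ be the convolution of $-\ln g$ with $\mathcal N(0,\varsigma^2I_d)$, where $\varsigma=\beta/(16L\sqrt d)$. Then $h$ is smooth and $L$-Lipschitz, and
$$|h+\ln g|\le\beta/16,\qquad\|\nabla^2h\|\le L/\varsigma. \tag{8}$$
Replacing $g$ by $e^{-h}$ changes the normalized density by a factor between $e^{-\beta/8}$ and $e^{\beta/8}$. This costs at most $\beta/8$ in total variation. Combining the errors with (5),
$$\mathrm{TV}(\nu_0,\pi_h)\le\frac\beta4+\frac\beta8+\frac\beta8=\frac\beta2 .\qquad∎$$

### A.4 Proof of Theorem 3.5

*The Objective.* Put $N=\ln T$ and define
$$m=N^8,\qquad d=\Big\lfloor N\ln\frac{T}{2m}\Big\rfloor,\qquad a=\frac12\Big(1-\frac1N\Big)\sqrt{1-e^{-2/N}} .$$
Let $\operatorname{hub}$ be the Huber function, with $\operatorname{hub}(0)=0$ and $\operatorname{hub}'(x)=\max\{-1,\min\{x,1\}\}$. Take
$$f(x)=a\sum_{i=1}^d\operatorname{hub}(x_i),\qquad G=a\sqrt d .$$
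Then $\|\nabla f\|\le G$ and $G^2=N/2-O(\ln N)$. Since $a^2\le1/(2N)$, we also have $G^2\le\ln\gamma$. Thus
$$\sqrt{\ln\gamma}-o(1)\le G\le\sqrt{\ln\gamma}.$$
The clipping threshold is $n/k\ge G$ in our units. We can therefore realize $f$ by giving this loss to every ordinary record.

*A Noiseless Plan.* Give coordinate $i$ the time scale $s_i=2m\,e^{i/N}\le T$. Writing $j=T+m-t$, define
$$\bar u_i(t)=\frac{2aj}{s_i}\,\mathbf 1_{\{j\le s_i\}} .$$
Summing a geometric series gives
$$\|\bar u(t)\|\le \frac{2a}{\sqrt{1-e^{-2/N}}}=1-\frac1N.$$
Let $x(t)$ solve $\dot x=-\nabla f(x)+\bar u$ with $x(0)=0$. Coordinate $i$ stays at zero until $j=s_i$. Since $\partial_if\le a$,
$$x_i(T)\ge\int_m^{s_i}\Big(\frac{2aj}{s_i}-a\Big)dj=am\Big(1-\frac m{s_i}\Big)\ge\frac{am}2 .$$
Set $x^*=x(T)$, and let $A$ be the ball of radius $N^4$ about $x^*$. The quantity $am$ has order $N^{7.5}$. So for large $N$,
$$\nabla f=G\,\mathbf e\quad\text{within distance }2N^6\text{ of }x^*,\qquad\text{where }\mathbf e=(1,\dots,1)/\sqrt d. \tag{9}$$

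*Reaching the Ball.* Let $Z_t=X_t-x(t)$ and $r=\sqrt{1+\|Z_t\|^2}$. Use the strategy
$$u_t=\bar u(t)-\frac{Z_t}{Nr},$$
which has norm at most $1$. Put $\lambda=1/(4N(d+1))$ and $V=e^{\lambda r}$. By Itô's formula and the monotonicity of $\nabla f$, the drift of $V$ is at most
$$\lambda V\Big(-\frac1N+\frac{d+1}{r}+\lambda\Big)\le-\frac{\lambda}{2N}V+e\lambda(d+1).$$
To check this inequality, treat separately the cases $r\ge1/\lambda$ and $r<1/\lambda$. In the second case, $V\le e$.

Under $\pi$, the coordinates are independent. Since $|x|-\frac12\le\operatorname{hub}(x)\le|x|$, each satisfies $\mathbb E\,e^{a|X_{0,i}|/2}\le2e^{a/2}\le e$. Jensen's inequality gives $\mathbb EV_0\le e^{\lambda+2\lambda d/a}=O(1)$.

It follows that $\mathbb EV_T\le\mathbb EV_0+2eN(d+1)=O(N^3)$. Since $d+1\le N^2$,
$$\Pr\{X_T\notin A\}\le O(N^3)\,e^{-\lambda N^4}\le O(N^3)\,e^{-N/4}.$$
This proves part 1.

*Failure to Hold the Ball.* Consider any strategy with force at most $\sqrt{\ln\gamma}-1$. For large $N$, this is at most $G-\frac12$.

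Fix a smooth function $\zeta_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
$$\zeta(x)=\zeta_0\Big(\frac{\|x-x^*\|}{N^6}\Big),\qquad\chi(y)=N^4\tanh\frac{y}{N^4},\qquad\varphi(x)=\zeta(x)\,\chi(\langle x-x^*,\mathbf e\rangle).$$
We have $|\chi|\le N^4$, $0<\chi'\le1$, and $|\chi''|\le2\chi'/N^4$. Also $\|\nabla\zeta\|=O(N^{-6})$ and $|\Delta\zeta|=O(dN^{-12})$.

By (9), the drift of $\varphi(X_t)$ is at most
$$-\zeta\chi'\Big(\frac12-\frac2{N^4}\Big)+O\Big(\frac{G}{N^2}+\frac d{N^8}+\frac1{N^6}\Big)\le-\frac1{10}\mathbf 1_A(X_t)+O\Big(\frac1N\Big).$$
Here we used that $\zeta=1$ and $\chi'\ge\operatorname{sech}^2(1)>0.4$ on $A$. Now take expectations and integrate over $[T,2T]$. Since $|\varphi|\le N^4$,
$$\frac1T\int_T^{2T}\Pr\{X_t\in A\}\,dt\le\frac{20N^4}{T}+O\Big(\frac1N\Big)=O\Big(\frac1N\Big).$$
This proves part 2. ∎

### A.5 Proof of Proposition 3.6

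The example places the target next to a heavier well, behind a thin barrier. Below, $K$ denotes an absolute constant.

*The Objective.* Let $w=1/(100L)$ and
$$J=[-20,-w],\qquad A=[-w,0],\qquad A'=[w,2w].$$
Consider the density that is proportional to $e^{-x}$ on $J$, constant on each of $A$ and $A'$, and zero elsewhere. Give these intervals the masses $0.5$, $0.01$ and $0.49$, respectively.

Let $\pi=e^{-f}$ be its convolution with the probability kernel proportional to $\operatorname{sech}(x/\delta)$. Then $f'$ and $f''$ are bounded, so $f$ is realizable once $n/k$ is large. We take $\delta$ small after fixing $T$ and $w$, and $o(1)$ refers to $\delta\to0$.

*Reaching.* Use $u\equiv1$. The process is then reversible with respect to $\pi_1\propto e^x\pi$. Let $\psi_t$ be the density of $X_t$ with respect to $\pi_1$. For small $\delta$, we have $\|\psi_0\|_{L^2(\pi_1)}^2\le K$. The spectral theorem gives
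$$\|\psi_t\|^2_{L^2(\pi_1)}\le K,\qquad\int(\psi_t')^2d\pi_1\le K/t. \tag{10}$$

On $[-20,0]$, the density of $\pi_1$ is bounded below by an absolute constant. By (10) and Cauchy–Schwarz, $\psi_T$ varies by at most $1$ on this interval once $T$ exceeds an absolute constant. This determines $\gamma_0$.

Since $\pi_1(A)\ge0.01$, it follows that $\psi_T\le101$ on $[-20,0]$. Since $\pi_1(J)<10^{-6}$, we get $\Pr\{X_T\in J\}<0.001$. By the first bound in (10), the probability of lying outside $J\cup A\cup A'$ is $o(1)$.

Let $\varphi$ be a smooth step that rises from $0$ to $1$ on $[w/3,2w/3]$. Then $\int(\varphi')^2d\pi_1=o(1)$, and by (10),
$$\big|\mathbb E\varphi(X_T)-\mathbb E\varphi(X_0)\big|=\Big|\int_0^T\!\!\int\varphi'\psi_t'\,d\pi_1\,dt\Big|=o(1).$$
Hence $\Pr\{X_T\in A'\}=0.49+o(1)$. So $\Pr\{X_T\in A\}\ge\frac12$ for small $\delta$.

*Holding.* Consider any strategy with $|u|\le L$. Let $\bar\nu$ be a vague subsequential limit of the time-averaged laws of $X_t$.

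For $\omega\in C_c^\infty(\mathbb R)$, take a bounded function $\varphi$ with $\varphi'=e^f\omega$. The drift of $\varphi(X_t)$ is $e^f(\omega'+u\omega)$. Averaging over time gives
$$\Big|\int\omega'\,e^f d\bar\nu\Big|\le L\int|\omega|\,e^fd\bar\nu .$$
Thus $e^f\bar\nu$ has a Lebesgue density $g$ with $|g'|\le Lg$. Points of $A$ and $A'$ are at most $3w$ apart, so
$$\bar\nu(A)\le e^{3Lw}\,\frac{\pi(A)}{\pi(A')}\,\bar\nu(A')<\frac1{20}.$$
Since $A$ is compact, $\liminf_{t\to\infty}\Pr\{X_t\in A\}\le\bar\nu(A)$. ∎

### A.6 Proof of Proposition 3.7

We use the Girsanov comparison of Dalalyan [10]. A discrete strategy defines a strategy for the diffusion: observe the path at grid times, and keep each action constant until the next grid time. Let $h$ be the loss that Theorem 3.3 assigns to this strategy.

Compare the diffusion with the Brownian interpolation of (1). Let both use the same rule until $T$ and the loss $h$ afterward. Write $\underline t$ for the last grid time before $t$.

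Evaluated on a common path, the two drifts differ by at most a constant times $\|X_t-X_{\underline t}\|$. By Assumption 3.1 and (8), this constant does not depend on the strategy. All drifts are bounded, so $\mathbb E\|X_t-X_{\underline t}\|^2=O(\eta)$.

By Girsanov's theorem, the relative entropy between the two path laws on $[0,T']$ is $O(\eta)$. By Pinsker's inequality, their total variation distance is $O(\sqrt\eta)$. The claim follows from Theorem 3.3 and the triangle inequality. ∎
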